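\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\def\ve{\varepsilon}
\def\ph{\varphi}
\def\h{\hfill\square}
\newcommand{\R}{\mathbb R}
\newcommand{\pf}{\noindent{\bf Proof: }}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
\vspace*{0.3in}
{\bf THE GENERALIZED FERMAT-TORRICELLI PROBLEM\\ WITHOUT FARTHEST OR NEAREST POINTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Nam and Hoang proved a uniqueness theorem for the problem of minimizing a sum of farthest distances and distances to finitely many sets, assuming that all these distances are attained. We determine the Banach spaces in which their theorem holds without this assumption. They are the reflexive spaces with a property that we call \emph{uniform rotundity in every pencil}. This property is strictly stronger than local uniform rotundity and uniform rotundity in every direction taken together. Its failure in a given direction is recorded by a set of slopes, which can be any symmetric $F_\sigma$ subset of $[-1,1]$. Consequently, for each odd $m\geq3$, every infinite dimensional separable Banach space can be renormed so that uniqueness holds for $1,3,\ldots,m-2$ bounded sets and fails for $m$ sets. On the other hand, a space with a strong Markushevich basis can be renormed to have the new property exactly when it can be renormed to be uniformly rotund in every direction.

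\medskip
\noindent{\bf Key words.} Fermat-Torricelli problem, farthest distance function, Chebyshev center, uniform rotundity in every direction, local uniform rotundity, renorming}

\section{Introduction and Problem Formulation}

Fermat's problem of minimizing a sum of distances and Sylvester's problem of finding a smallest enclosing circle were both posed for finitely many points of the plane. In a normed space, the uniqueness of their solutions depends on the shape of the unit ball. For the Sylvester problem with an arbitrary bounded set, the exact condition was found by Garkavi \cite{gar} in 1962: every bounded set has at most one smallest enclosing ball if and only if the space is \emph{uniformly rotund in every direction} (URED); see also \cite{djs,ziz}. Our aim is to find the corresponding condition for the Fermat-Torricelli problem.

Let $X$ be a normed space. For a bounded set $\Omega$ and an arbitrary set $\Theta$, write
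\[
M(x;\Omega):=\sup\{\|x-\omega\|:\omega\in\Omega\},\qquad d(x;\Theta):=\inf\{\|x-u\|:u\in\Theta\}.
\]
The \emph{generalized Fermat-Torricelli problem} of Nam and Hoang \cite{nh}, with target sets $\Omega_i$, $\Theta_j$ and constraint set $S$, is
\begin{equation}\label{ft}
\mbox{minimize }\ \mathcal H(x):=\sum_{i\in I}M(x;\Omega_i)+\sum_{j\in J}d(x;\Theta_j)\ \mbox{ subject to }x\in S.
\end{equation}
In place of the classical requirement that the given points be non-collinear, they use the condition
\begin{equation}\label{L}
\mbox{every line through two distinct points of $S$ misses some target set.}
\end{equation}
Call a set \emph{strictly convex} if the open segment between any two of its points lies in its interior. By \cite[Theorem 3.13]{nh}, problem (\ref{ft}) has at most one solution if the unit ball and the sets $\Theta_j$ are strictly convex, $S$ is convex, (\ref{L}) holds, and every point of $S$ has a farthest point in each $\Omega_i$ and a nearest point in each $\Theta_j$.

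The last hypothesis is a real restriction in infinite dimensions, where farthest points may fail to exist even in a Hilbert space. We therefore ask: \emph{in which spaces can it be dropped?}

A natural guess involves URED and \emph{local uniform rotundity} (LUR). Recall that $X$ is URED if, for each unit vector $v$, the conditions $\|p_n\|,\|q_n\|\leq1$, $\|p_n+q_n\|\to2$ and $p_n-q_n=\lambda_nv$ imply $\lambda_n\to0$. It is LUR if $\|u_n\|=\|v\|=1$ and $\|u_n+v\|\to2$ imply $u_n\to v$. Both properties turn out to be necessary, but together they are not sufficient. We say that $X$ is \emph{uniformly rotund in every pencil} (UREP) if, for every unit vector $v$ and every bounded sequence $(x_n)$,
\begin{equation}\label{urep}
\|x_n+v\|+\|x_n-v\|-2\|x_n\|\to0\quad\Longrightarrow\quad d(x_n;\R v)\to0.
\end{equation}

In Section 2 we show that farthest points can be dispensed with exactly in the UREP spaces. Among Banach spaces, both farthest and nearest points can be dispensed with exactly in the reflexive UREP spaces. We also give a criterion for uniqueness with a fixed number of sets. In Section 3 we construct norms that violate (\ref{urep}) in a prescribed way. In Section 4 we construct UREP norms and identify the Banach spaces that can be renormed to make the attainment hypothesis superfluous.

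The closest uniqueness criteria known to us concern finitely many points in finite dimensions. There, strict convexity is equivalent to uniqueness for all non-collinear configurations \cite[Theorem 3.3]{msw}; see \cite{jkmr} for gauges and convex target sets. Ilyukhin \cite{il} gave a criterion for a fixed odd number of points in terms of the faces of the unit ball. The spaces of Corollary \ref{odd} are strictly convex, so their unit spheres have no faces other than points. H\'ajek and Quilis \cite{hq} separated several classical rotundity properties by renorming, and Talponen \cite{tal} described LUR and URED by means of segments in the sphere of an ultrapower. We have not found property (\ref{urep}) in the literature.

\medskip
The following \emph{standing assumptions} are in force from now on:\\[1ex]
{\em $X$ is a real normed space of dimension at least two; $I$ and $J$ are finite and not both empty; all target sets are nonempty and closed; each $\Omega_i$ is bounded; each $\Theta_j$ is strictly convex; and $S$ is nonempty, closed and convex.}

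\section{The Generalized Fermat-Torricelli Problem: the Spaces with Unique Optimal Solutions}

We begin by recording the ways in which (\ref{urep}) can fail.

\begin{Definition} Let $v$ be a unit vector. A bounded sequence $(x_n)$ is \emph{flat in the direction $v$ with slope $s$} if $\inf_nd(x_n;\R v)>0$ and there is $c\in\R$ such that
\begin{equation}\label{flat}
\|x_n+tv\|\to c+st\quad\mbox{for all }t\in[-1,1].
\end{equation}
The set of all such slopes is denoted by $\Sigma(v)$.
\end{Definition}

The functions on the left of (\ref{flat}) are $1$-Lipschitz and bounded away from zero. Hence the convergence is uniform, $|s|\leq1$, and $c+st>0$ on $[-1,1]$. Changing the sign of $x_n$ or of $v$ gives $\Sigma(v)=-\Sigma(v)=\Sigma(-v)$.

For a flat sequence, put
\begin{equation}\label{chord}
p_n(t):=\frac{x_n+tv}{c+st}=\lambda(t)p_n(1)+(1-\lambda(t))p_n(-1),\qquad \lambda(t):=\frac{(1+t)(c+s)}{2(c+st)}.
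\end{equation}
These points fill a segment that approaches the unit sphere. Its length $2\|cv-sx_n\|/(c^2-s^2)$ stays away from zero, so a uniformly convex space has no flat sequences. The line of the segment passes through the fixed point $v/s$. This point is on the sphere if $|s|=1$, outside the ball if $0<|s|<1$, and at infinity if $s=0$. The word \emph{pencil} refers to the lines through this point.

We shall often use the following observation.

\begin{Lemma}\label{conv} Let $\ph_n$ be convex functions and $\ell$ an affine function on an interval. If $\limsup_n\ph_n\leq\ell$ pointwise and $\ph_n(t_0)\to\ell(t_0)$ at an interior point $t_0$, then $\ph_n\to\ell$ pointwise.
\end{Lemma}
\pf Given $t\neq t_0$, write $t_0=\lambda t+(1-\lambda)t'$ with $0<\lambda<1$ and $t'$ in the interval. The inequality $\lambda\ph_n(t)\geq\ph_n(t_0)-(1-\lambda)\ph_n(t')$ gives $\liminf_n\ph_n(t)\geq\ell(t)$. $\h$

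\begin{Proposition}\label{basic} The following hold:\\[1ex]
{\rm (i)} $X$ is UREP if and only if $\Sigma(v)=\emptyset$ for all unit vectors $v$.\\
{\rm (ii)} $X$ is URED if and only if $0\notin\Sigma(v)$ for all unit vectors $v$.\\
{\rm (iii)} $X$ is LUR if and only if $1\notin\Sigma(v)$ for all unit vectors $v$.\\
{\rm (iv)} Each $\Sigma(v)$ is a symmetric $F_\sigma$ subset of $[-1,1]$.
\end{Proposition}
\pf (i) A flat sequence violates (\ref{urep}). Conversely, suppose $(x_n)$ violates (\ref{urep}). Pass to a subsequence along which $d(x_n;\R v)$ stays away from zero and the three norms converge. This subsequence is flat by Lemma \ref{conv}.

(ii) If $(x_n)$ is flat with slope $0$, the vectors $(x_n\pm v)/\max\{\|x_n+v\|,\|x_n-v\|\}$ show that $X$ is not URED. Conversely, if URED fails, we may assume that $\lambda_n\to\lambda>0$ in its definition. For $x_n:=(p_n+q_n)/\lambda_n$, one has $\|x_n\pm v\|\leq2/\lambda_n$ and $\|x_n\|\to2/\lambda$. Thus (\ref{flat}) holds with $s=0$. No subsequence of $(x_n)$ converges to a point $av$, since $|a+t|$ is not constant on $[-1,1]$. Hence a tail of $(x_n)$ is flat.

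(iii) Let $(x_n)$ be flat with slope $1$, and put $y_n:=x_n-v$ and $a:=c-1>0$. Then $\|y_n\|\to a$ and $\|y_n+v\|\to a+1$. By Lemma \ref{conv}, $\|y_n+\tau v\|\to a+\tau$ for all $\tau\geq0$. In particular $\|y_n+av\|\to2a$, and LUR would give $y_n\to av$, which is impossible.

Conversely, suppose $u_n$ and $v$ are unit vectors with $\|u_n+v\|\to2$ and $\inf_n\|u_n-v\|>0$. No subsequence of $(u_n)$ approaches $\R v$, and $\|u_n+\tau v\|\to1+\tau$ for $\tau\geq0$. So a tail of $(u_n+v)$ is flat with slope $1$.

(iv) For $k\geq1$, consider the functions $t\mapsto\|x+tv\|$ with $\|x\|\leq k$ and $d(x;\R v)\geq1/k$. The affine functions in their closure in $C[-1,1]$ form a compact set. The slopes of these functions form a compact set too, and $\Sigma(v)$ is the union of these sets over $k$. $\h$

\medskip
The next lemma links flat sequences to farthest distance functions.

\begin{Lemma}\label{link} Let $v$ be a unit vector.\\[1ex]
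{\rm (i)} Let $\Omega$ be nonempty, closed and bounded. Suppose $t\mapsto M(a+tv;\Omega)$ is affine with slope $s$ on a nondegenerate interval. Then either $s\in\Sigma(v)$, or $|s|=1$ and the line $a+\R v$ meets $\Omega$.\\
{\rm (ii)} Let $(x_n)$ be a flat sequence satisfying {\rm(\ref{flat})}. After finitely many terms are discarded, there are $\theta_n\in[1/2,1]$ with $\theta_n\to1$ such that the closure $\Omega$ of $\{-\theta_nx_n\}$ misses $\R v$ and
\[
M(tv;\Omega)=c+st\quad\mbox{for }|t|\leq1/2.
\]
\end{Lemma}
\pf (i) Translations and dilations preserve the slope. We may therefore assume that $a=0$ and $M(tv;\Omega)=c+st$ on $[-1,1]$. Choose $\omega_n\in\Omega$ with $\|\omega_n\|\to c$. By Lemma \ref{conv}, $x_n:=-\omega_n$ satisfies (\ref{flat}). If no subsequence is flat, then $d(\omega_n;\R v)\to0$, and a subsequence of $(\omega_n)$ converges to a point $\mu v\in\Omega$. In that case $|t-\mu|=c+st$ on $[-1,1]$, so $|s|=1$.

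(ii) Let $\ve_n$ be the uniform error in (\ref{flat}), and put $\theta_n:=c/(c+\ve_n)$. Keep the terms with $\theta_n\geq1/2$. For $|t|\leq1/2$,
\[
\|\theta_nx_n+tv\|=\theta_n\|x_n+(t/\theta_n)v\|\leq\theta_n(c+\ve_n)+st=c+st,
\]
and the left side tends to $c+st$. Moreover, $d(\theta_nx_n;\R v)\geq d(x_n;\R v)/2$. $\h$

\begin{Theorem}\label{far} The following are equivalent:\\[1ex]
{\rm (i)} $X$ is UREP.\\
{\rm (ii)} For every nonempty, closed, bounded set $\Omega$, the function $M(\cdot;\Omega)$ is strictly convex on each line that misses $\Omega$.\\
{\rm (iii)} Problem {\rm(\ref{ft})} has at most one solution whenever $J=\emptyset$ and {\rm(\ref{L})} holds.\\
{\rm (iv)} Problem {\rm(\ref{ft})} has at most one solution whenever $J=\emptyset$, $|I|=4$, $S=X$, and no line meets all four sets.
\end{Theorem}
\pf Lemma \ref{link}(i) shows that (i) implies (ii). If (\ref{ft}) has two solutions, then $\mathcal H$ is constant on the segment joining them, so each of its convex summands is affine there. Hence (ii) implies (iii), which contains (iv).

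Suppose (i) fails, and take $v$ and $\Omega$ from Lemma \ref{link}(ii). Consider the four sets $\Omega$, $-\Omega$, $\{v\}$, $\{-v\}$. The only line meeting the last two is $\R v$, and it misses $\Omega$. The function $\mathcal H$ is convex and even, so $0$ is a minimizer. Since $\mathcal H(tv)=2c+2$ for $|t|\leq1/2$, statement (iv) fails. $\h$

\medskip
We now turn to nearest points, where the obstruction is a lack of reflexivity.

\begin{Proposition}\label{nonrefl} Let $X$ be a strictly convex, nonreflexive Banach space. There are a unit vector $v$ and a nonempty, closed, strictly convex set $\Theta$ such that $\Theta\cap\R v=\emptyset$ and $d(tv;\Theta)=1$ for $|t|\leq1$.
\end{Proposition}
\pf By James' theorem \cite{jam}, some $f\in X^*$ with $\|f\|=1$ does not attain its norm. Choose unit vectors $u_n$ with $f(u_n)\to1$ and a unit vector $v\in\ker f$. The sets
\[
C_k:=\overline{\rm conv}\{u_n:n\geq k\}+[-v,v],\qquad k\geq1,
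\]
are closed, convex and decreasing, and they lie in the ball of radius $2$ about the origin. Their intersection is empty. Indeed, a common point $x$ would give $t_k\in[-1,1]$ with $\|x-t_kv\|\leq1$ and $f(x-t_kv)\to1$. Then $f$ would attain its norm at $x-tv$ for a cluster point $t$ of $(t_k)$.

Define continuous convex functions
\[
\ph_k(x):=\max\Big\{0,\ d(x;C_k)+\frac{\|x\|^2-4}{k}\Big\},\qquad \ph:=\frac1{16}\sum_{k\geq1}2^{-k}\ph_k.
\]
For each $x$, the numbers $d(x;C_k)$ are nondecreasing and eventually positive. Thus some $\ph_k$ is positive on a ball around $x$. It is strictly convex on that ball because $\|\cdot\|^2$ is strictly convex. So $\ph$ is not affine on any segment, that is, $\ph$ is strictly convex. It follows that
\[
\Theta:=\{x:f(x)\geq1+\ph(x)\}
\]
is closed and strictly convex. Since $f\geq1$ on $\Theta$, every point of $\Theta$ is at distance at least $1$ from $\R v$.

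Let $|t|\leq1$ and $0<\delta\leq1$. At $u_n+tv$, the function $\ph_k$ vanishes for $k\leq n$ and is at most $4$ for $k>n$. Also, $\ph$ is $7/16$-Lipschitz on the ball of radius $3$. Hence $z_n:=(1+\delta)u_n+tv$ satisfies
\[
\ph(z_n)\leq2^{-n}+\delta/2\quad\mbox{and}\quad f(z_n)\to1+\delta.
\]
Therefore $z_n\in\Theta$ for large $n$, and $d(tv;\Theta)\leq1+\delta$. It remains to let $\delta\to0$. $\h$

\medskip
We can now answer the question of Section 1.

\begin{Theorem}\label{main} For a Banach space $X$, the following are equivalent:\\[1ex]
{\rm (i)} Problem {\rm(\ref{ft})} has at most one solution whenever {\rm(\ref{L})} holds.\\
{\rm (ii)} $X$ is reflexive and UREP.
\end{Theorem}
\pf Assume (ii). By Proposition \ref{basic}, $X$ is LUR and hence strictly convex. By reflexivity, every point has a nearest point in each $\Theta_j$. Under these two conditions, \cite[Proposition 3.12]{nh}, applied to a single set, states that $d(\cdot;\Theta_j)$ is strictly convex on each line that misses $\Theta_j$. Together with Theorem \ref{far}(ii) and (\ref{L}), this makes $\mathcal H$ strictly convex on $S$.

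Assume (i). Then $X$ is UREP by Theorem \ref{far}. If $X$ is not reflexive, take $v$ and $\Theta$ from Proposition \ref{nonrefl}. Use $S=X$ and the target sets $\{v\}$, $\{-v\}$, $\Theta$, $-\Theta$. Condition (\ref{L}) holds, while the even convex function $\mathcal H$ equals $4$ on $[-v,v]$. This contradicts (i). $\h$

\medskip
For an odd number of points in a strictly convex space, uniqueness holds even if the points are collinear. For bounded sets, the corresponding statement depends on an arithmetic condition on the slopes. When $m=1$, this condition is Garkavi's.

\begin{Theorem}\label{number} Fix $m\geq1$. Problem {\rm(\ref{ft})} with $|I|=m$ and $J=\emptyset$ has at most one solution for all choices of the sets $\Omega_i$ and $S$ if and only if there is no unit vector $v$ admitting a relation
\begin{equation}\label{rel}
s_1+\cdots+s_m=0,\qquad s_i\in\Sigma(v)\cup\{-1,1\}.
\end{equation}
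\end{Theorem}
\pf On a segment of solutions, the functions $M(\cdot;\Omega_i)$ are affine and their slopes add up to zero. Lemma \ref{link}(i) then gives (\ref{rel}).

Conversely, suppose (\ref{rel}) holds. If $|s_i|=1$, put $\Omega_i:=\{-s_iv\}$. Otherwise take $\Omega_i$ from Lemma \ref{link}(ii) with slope $s_i$. Then $\mathcal H$ is constant on $S:=[-v/2,v/2]$. $\h$

\section{The Generalized Fermat-Torricelli Problem: Norms with Prescribed Slopes}

In this section we show that Proposition \ref{basic}(iv) is the only restriction on $\Sigma(v)$, even if there are no flat sequences in any other direction. We cut a sequence of slices off a rotund ball, an idea used in \cite{hq}. Cutting alone can create flat sequences in many directions. To confine them to one direction, we add a Fermat-Torricelli function of two points, composed with a compact operator.

Let $X$ be an infinite dimensional separable Banach space. Choose $e\in X$ and $e^*\in X^*$ with $e^*(e)=1$, and put $Y:=\ker e^*$. By Kadec's theorem (see \cite[Chapter II]{dgz}), $Y$ has an equivalent LUR norm $\|\cdot\|_0$. Extend it to an LUR norm on $X$ by
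\[
\|ae+y\|_0:=(a^2+\|y\|_0^2)^{1/2},\qquad a\in\R,\ y\in Y.
\]
If $X$ is a Hilbert space, we may take $\|\cdot\|_0$ to be its own norm.

\begin{Lemma}\label{system} There are unit vectors $u_n\in Y$, functionals $f_n\in X^*$ of norm one, and a compact injective operator $T:X\to\ell_2$ of norm at most one, all with respect to $\|\cdot\|_0$, such that:\\[1ex]
{\rm (i)} $f_n(e)=0$, $f_n(u_k)=\delta_{nk}$, $Tu_n\to0$, and $f_n(x)\to0$ for every $x\in X$.\\
{\rm (ii)} The functionals $e^*$ and $f_n$ are multiples of coordinates of $T$.\\
{\rm (iii)} If $Tp_n\to Tw$ and $\limsup_n\|p_n\|_0\leq\|w\|_0$, then $p_n\to w$.
\end{Lemma}
\pf Let $(y_k)$ be dense in $Y$, and choose functionals $h_k$ with $\|x\|_0=\sup_k|h_k(x)|$ on $X$. We follow the classical construction of a normalized biorthogonal sequence. At step $n$, put
\[
E_n:={\rm span}\{y_1,\ldots,y_n,u_1,\ldots,u_{n-1}\},\qquad
Z_n:=Y\cap\bigcap_{k\leq n}\ker h_k\cap\bigcap_{k<n}\ker f_k.
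\]
Since $E_n$ is finite dimensional and $\dim Z_n>\dim E_n$, the Krein-Krasnoselskii-Milman lemma \cite[Lemma 2.c.8]{lt} gives a unit vector $u_n\in Z_n$ at distance $1$ from $E_n$. Choose $f_n\in Y^*$ of norm one with $f_n(u_n)=1$ and $f_n=0$ on $E_n$, and extend it by $f_n(e)=0$.

Enumerate $e^*$, the $h_k$ and the $f_k$ as $(\phi_k)_{k\geq1}$, and put $Tx:=(2^{-k}\phi_k(x))_k$. Each $\phi_k$ vanishes at $u_n$ for large $n$, so (i) and (ii) hold. In (iii), the convergence $h_k(p_n)\to h_k(w)$ for all $k$ gives
\[
\liminf_n\|p_n\|_0\geq\|w\|_0\quad\mbox{and}\quad\liminf_n\|p_n+w\|_0\geq2\|w\|_0.
\]
The conclusion follows from LUR. $\h$

\medskip
Fix $\delta>0$ and a symmetric $F_\sigma$ set $A\subset[-1,1]$. If $A\neq\emptyset$, write $A=\bigcup_{j\geq1}A_j$ with each $A_j$ nonempty and compact. Choose indices $j_n$ and numbers $s_n\in A_{j_n}$ so that every point of every $A_j$ is the limit of $s_n$ along a subsequence on which $j_n=j$. Put $r_j:=1+\delta/j$ and
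\[
g_n:=s_ne^*+(r_{j_n}^2-s_n^2)^{1/2}f_n.
\]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{gn}
|g_n(x)|\leq r_{j_n}\|x\|_0.
\end{equation}
Define
\[
N_0:=\|\cdot\|_0,\qquad N_n:=(1-2^{-n})|g_n|+2^{-n}N_0\quad(n\geq1),\qquad N:=\sup_{n\geq0}N_n.
\]
If $A=\emptyset$, put $N:=N_0$. The supremum is attained at every $x$, because $\limsup_nN_n(x)\leq|e^*(x)|\leq N_0(x)$. Next put
\[
\Psi(z):=\delta\big(\|z-Te\|_2+\|z+Te\|_2-2\|Te\|_2\big),\qquad \Phi(x):=N(x)+\Psi(Tx).
\]
The function $\Psi$ is convex, even and nonnegative, and it vanishes on $[-Te,Te]$. For the rest of this section, $\|\cdot\|$ denotes the norm with unit ball $\{\Phi\leq1\}$, and flatness refers to this norm. One has
\[
N_0\leq N\leq\|\cdot\|\leq(1+3\delta)N_0\quad\mbox{and}\quad\|e\|=1.
\]
The convex function $\Phi$ vanishes at $0$ and equals $1$ on the unit sphere, so $\|x\|$ lies between $1$ and $\Phi(x)$. As $\Phi$ is also Lipschitz,
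\begin{equation}\label{level}
\|p_n\|\to1\quad\Longleftrightarrow\quad\Phi(p_n)\to1.
\end{equation}

\begin{Proposition}\label{lower} Let $s\in A$. There are $R,b>0$ such that, along a subsequence, $x_n:=R(se+bu_n)$ is flat in the direction $e$ with slope $s$. With $c$ as in {\rm(\ref{flat})}, this subsequence satisfies
\begin{equation}\label{minor}
\liminf_n\|x_n+x\|\geq c+se^*(x)\quad\mbox{for all }x\in X.
\end{equation}
\end{Proposition}
\pf Let $s\in A_j$, and work along a subsequence on which $j_n=j$ and $s_n\to s$. Put $r:=r_j$ and $b:=(r^2-s^2)^{1/2}$. Choose $R$ with $R(r^2-r)>2$, and put $c:=Rr^2$. Then $d(x_n;\R e)\geq Rb$, and
\[
g_n(x_n+x)\to c+se^*(x)\quad\mbox{for all }x\in X.
\]
This gives (\ref{minor}).

Let $|t|\leq1$. For $k\neq n$, the functional $f_k$ vanishes at $x_n+te$, so
\[
N_k(x_n+te)\leq N_0(x_n+te)\leq Rr+1<c+st.
\]
Since $N_n(x_n+te)\to c+st$, the points $p_n:=(x_n+te)/(c+st)$ satisfy $N(p_n)\to1$. Moreover,
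\[
Tp_n\to\frac{Rs+t}{c+st}\,Te\in[-Te,Te].
\]
Thus $\Phi(p_n)\to1$, and (\ref{level}) yields (\ref{flat}). $\h$

\begin{Proposition}\label{upper} If $(x_n)$ is flat in a direction $v$ with slope $s$, then $v=\pm e$ and $s\in A$.
\end{Proposition}
\pf Since $T$ is compact, we may assume that $Tx_n\to z$. With the notation (\ref{chord}),
\[
\Phi(p_n(t))\to1\quad\mbox{and}\quad Tp_n(t)\to z(t):=\frac{z+tTv}{c+st}.
\]
Apply the convexity inequalities for $N$ and for $\Psi\circ T$ to the convex combination in (\ref{chord}). The two gaps are nonnegative and their sum tends to zero, so each tends to zero. Hence $\Psi$ is affine on $[z(-1),z(1)]$.

We first show that this segment is nondegenerate. If $z(-1)=z(1)$, then $sz=cTv$, so $s\neq0$. Put $w:=v/s$ and $p_n:=x_n/c$; then $Tp_n\to Tw$. Since $\|w\|\geq1$, one has $\Phi(w)\geq1$. Choose $k\geq0$ with $N(w)=N_k(w)$. Then
\[
\limsup_nN_k(p_n)\leq1-\Psi(Tw)\leq N_k(w).
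\]
If $k\geq1$, Lemma \ref{system}(ii) gives $g_k(p_n)\to g_k(w)$. So in all cases $\limsup_nN_0(p_n)\leq N_0(w)$. By Lemma \ref{system}(iii), $x_n\to cw\in\R v$, contrary to flatness.

Both functions $\|\cdot\pm Te\|_2$ are therefore affine on a nondegenerate segment of $\ell_2$. This forces both points $\pm Te$ to lie on its line, so $z(t)\in\R Te$ for all $t$. Then $2Tv=(c+s)z(1)-(c-s)z(-1)\in\R Te$, and $v=\pm e$. As $A$ is symmetric, we may assume that $v=e$.

By Lemma \ref{system}(ii), $z(t)=\mu Te$ with $\mu=\lim_ne^*(p_n(t))\in[-1,1]$. Thus $\Psi(z(t))=0$, and
\[
N(x_n+te)\to c+st\quad\mbox{for }|t|\leq1.
\]
Passing to a subsequence, we also have
\[
N_0(x_n+te)\to\rho(t):=\big((a+t)^2+\beta^2\big)^{1/2}\leq c+st
\]
for some $a$ and $\beta$. Here $\beta>0$ because $x_n$ stays away from $\R e$, so $\rho$ is strictly convex.

Choose $k_n$ with $N_{k_n}(x_n)=N(x_n)$. By Lemma \ref{conv}, $N_{k_n}(x_n+te)\to c+st$. If $k_n=k$ for infinitely many $n$, the strictly concave function $c+st-2^{-k}\rho(t)$ would be a limit of convex functions. This is impossible. Hence $A\neq\emptyset$, $k_n\to\infty$, and
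\begin{equation}\label{last}
|g_{k_n}(x_n+te)|=|g_{k_n}(x_n)+s_{k_n}t|\to c+st\quad\mbox{for }|t|\leq1.
\end{equation}
If $(j_{k_n})$ were unbounded, (\ref{gn}) and (\ref{last}) would give $c+st\leq\rho(t)$, and $\rho$ would be affine. So, along a subsequence, $j_{k_n}=j$ is constant and $s_{k_n}\to\sigma\in A_j$. By (\ref{last}), $\sigma=\pm s$. Therefore $s\in A$. $\h$

\begin{Theorem}\label{real} Let $X$ be an infinite dimensional separable Banach space, and let $A$ be a symmetric $F_\sigma$ subset of $[-1,1]$. There are an equivalent norm on $X$ and a unit vector $e$ such that:\\[1ex]
{\rm (i)} $\Sigma(\pm e)=A$, and $\Sigma(v)=\emptyset$ for all other unit vectors $v$.\\
{\rm (ii)} If $\sigma_1,\ldots,\sigma_m\in A\cup\{-1,1\}$ add up to zero, there are sets $\Omega_1,\ldots,\Omega_m$ for which every point of $[-e/2,e/2]$ solves {\rm(\ref{ft})} with $J=\emptyset$ and $S=X$.\\[1ex]
If $X$ is a Hilbert space, the norm can be chosen arbitrarily close to the original one.
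\end{Theorem}
\pf Part (i) follows from Propositions \ref{lower} and \ref{upper}, and the last assertion follows by taking $\delta$ small.

For (ii), put $\Omega_i:=\{-\sigma_ie\}$ if $|\sigma_i|=1$. Otherwise apply Lemma \ref{link}(ii) to the sequence of Proposition \ref{lower} with slope $\sigma_i$, or to any of its subsequences. By $|e^*|\leq\|\cdot\|$ in the first case and by (\ref{minor}) in the second, there is $c_i$ such that
\[
M(x;\Omega_i)\geq c_i+\sigma_ie^*(x)\quad\mbox{for all }x\in X,
\]
with equality on $[-e/2,e/2]$. Adding these inequalities proves (ii). $\h$

\begin{Corollary}\label{odd} Let $X$ be an infinite dimensional separable Banach space, and consider problem {\rm(\ref{ft})} with $J=\emptyset$.\\[1ex]
{\rm (i)} For each odd $m\geq3$, there is an equivalent LUR and URED norm with the following properties. The problem has at most one solution whenever $|I|$ is odd and less than $m$. For $S=X$ and some $m$ sets that no line meets simultaneously, it has a segment of solutions.\\
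{\rm (ii)} There is an equivalent LUR and URED norm which is not UREP, but for which the problem has at most one solution whenever $|I|$ is odd. In particular, four cannot be replaced by three in Theorem {\rm\ref{far}(iv)}.
\end{Corollary}
\pf Apply Theorem \ref{real} with $A=\{-\alpha,\alpha\}$, where $0<\alpha<1$. By Proposition \ref{basic}, the norm is LUR and URED but not UREP. A relation (\ref{rel}) with $k$ terms takes the form $a\alpha+b=0$, where $a$ and $b$ are integers with $|a|+|b|\leq k$ and $a+b\equiv k\pmod2$.

If $\alpha$ is irrational, then $a=b=0$ and $k$ is even. So (ii) follows from Theorem \ref{number}.

For (i), take $\alpha=1/(m-1)$. Then $a=-(m-1)b$ is even. If $k$ is odd, then $b$ is odd, and $k\geq m|b|\geq m$. Theorem \ref{number} gives the uniqueness assertion. Now apply Theorem \ref{real}(ii) to $m-1$ copies of $\alpha$ and one copy of $-1$, using disjoint subsequences for the first $m-1$ sets. The points $-\theta_nx_n$ are uniformly separated, so taking closures adds no points. A line through $\Omega_m=\{e\}$ and a point $-\theta_nx_n\in\Omega_1$ lies in ${\rm span}\{e,u_n\}$, and hence misses $\Omega_2$. $\h$

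\section{The Generalized Fermat-Torricelli Problem: the Existence of Norms with Unique Optimal Solutions}

Taking $A=\emptyset$ in Theorem \ref{real}, or a Euclidean norm in finite dimensions, we see that every separable Banach space has an equivalent UREP norm. We now show that nonzero slopes can be removed in a much larger class of spaces.

A biorthogonal system $(e_\gamma,f_\gamma)_{\gamma\in\Gamma}$ in a Banach space $X$ is a \emph{strong Markushevich basis} if
\[
x\in\overline{\rm span}\{e_\gamma:f_\gamma(x)\neq0\}\quad\mbox{for every }x\in X.
\]
Every Banach space with a projectional skeleton has such a basis \cite[Theorem 1.2]{kal}. This covers all weakly compactly generated spaces, and hence all reflexive spaces.

Let $X$ be infinite dimensional with such a basis, normalized by $\|f_\gamma\|=1$, and write $x(\gamma):=f_\gamma(x)$. By density, $(x(\gamma))_\gamma\in c_0(\Gamma)$. For finite $\Lambda\subset\Gamma$ and integers $k,l\geq1$, define the seminorms
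\begin{align*}
F_\Lambda(x)&:=\sum_{\gamma\in\Lambda}|x(\gamma)|,& E_\Lambda(x)&:=d(x;{\rm span}\{e_\gamma:\gamma\in\Lambda\}),\\
D_k(x)&:=\sup_{|\Lambda|=k}F_\Lambda(x),& G_{k,l}(x)&:=\sup_{|\Lambda|=k}\big(F_\Lambda(x)+E_\Lambda(x)/l\big).
\end{align*}
The last two are at most $(k+1)\|x\|$, so
\begin{equation}\label{q}
q(x)^2:=\|x\|^2+\sum_{k,l\geq1}2^{-k-l}\big(D_k(x)^2+G_{k,l}(x)^2\big)
\end{equation}
defines an equivalent norm. This is a version of the norm that Troyanski \cite{tro} introduced to obtain LUR, that is, to exclude the slopes $\pm1$. We prove that it excludes every nonzero slope.

\begin{Lemma}\label{prop} Let $(x_n)$ be flat for $q$, with $q(x_n+tv)\to c+st$. Along a subsequence, each of $\|x_n+tv\|$, $D_k(x_n+tv)$ and $G_{k,l}(x_n+tv)$ converges on $[-1,1]$ to a constant multiple of $c+st$.
\end{Lemma}
\pf Write (\ref{q}) as $q^2=\sum_iq_i^2$, where the $q_i$ are the weighted seminorms. By equicontinuity and a diagonal argument, we may assume that $q_i(x_n+tv)\to\ph_i(t)$ for all $i$ and $t$. By dominated convergence, $\ph(t):=(\ph_i(t))_i$ satisfies $\|\ph(t)\|_2=c+st$. Convexity gives, coordinatewise,
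\[
0\leq\ph(t)\leq\tfrac{1+t}2\,\ph(1)+\tfrac{1-t}2\,\ph(-1).
\]
By the triangle inequality, the right side has norm at most $c+st$. Thus equality holds both in the upper bound and in the triangle inequality. So $\ph(1)$ and $\ph(-1)$ are positively proportional, and $\ph(t)$ is $c+st$ times a fixed vector. $\h$

\begin{Proposition}\label{zero} Every flat sequence for the norm $q$ has slope zero.
\end{Proposition}
\pf Suppose $(x_n)$ is flat in the direction $v$ with slope $s\neq0$, and pass to the subsequence of Lemma \ref{prop}. Put $w:=v/s$ and $y_n:=x_n-cw$. Then
\[
\frac{x_n+tv}{c+st}=w+\tau y_n,\qquad\tau:=\frac1{c+st},
\]
and $\tau$ runs over an interval $[\tau_0,\tau_1]$ with $0<\tau_0<\tau_1$. The limits of $D_k(w+\tau y_n)$ and $G_{k,l}(w+\tau y_n)$ do not depend on $\tau$ in this interval. We shall deduce that $y_n\to0$, which contradicts flatness.

We first prove that
\begin{equation}\label{sup}
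\sup_\gamma|y_n(\gamma)|\to0.
\end{equation}
Put $d_k:=\lim_nD_k(w+\tau y_n)$, $d_0:=0$ and $a_k:=d_k-d_{k-1}$. Fix $\tau_*\in(\tau_0,\tau_1)$. Choose distinct indices $\gamma_{n,1},\gamma_{n,2},\ldots$ such that each set $\Lambda_{n,k}:=\{\gamma_{n,1},\ldots,\gamma_{n,k}\}$ carries $k$ coordinates of $w+\tau_*y_n$ of largest modulus. By Lemma \ref{conv}, $F_{\Lambda_{n,k}}(w+\tau y_n)\to d_k$ for all $\tau\in[\tau_0,\tau_1]$. Subtracting the same relation for $k-1$ gives
\[
|w(\gamma_{n,k})+\tau y_n(\gamma_{n,k})|\to a_k\quad\mbox{for all }\tau\in[\tau_0,\tau_1].
\]
Hence $y_n(\gamma_{n,k})\to0$ and $|w(\gamma_{n,k})|\to a_k$ for each $k$. The sequence $(a_k)$ is nonincreasing. If $a_k>\eta>0$, then $w$ has at least $k$ coordinates of modulus greater than $\eta$. Therefore $a_k\to0$.

For $\gamma\notin\Lambda_{n,k}$,
\[
|w(\gamma)+\tau y_n(\gamma)|\leq D_{k+1}(w+\tau y_n)-F_{\Lambda_{n,k}}(w+\tau y_n),
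\]
and the right side tends to $a_{k+1}$. Using this at $\tau_0$ and at $\tau_1$, we obtain
\[
\limsup_n\sup_\gamma|y_n(\gamma)|\leq\frac{2a_{k+1}}{\tau_1-\tau_0}.
\]
Letting $k\to\infty$ proves (\ref{sup}).

Next we show that $(y_n)$ is relatively compact. Fix $\ve>0$. Since the basis is strong, there is $r>0$ such that the finite set $\Lambda:=\{\gamma:|w(\gamma)|\geq r\}$ is nonempty and $E_\Lambda(w)<\ve$. Put $k:=|\Lambda|$ and $\eta:=r-\max_{\gamma\notin\Lambda}|w(\gamma)|>0$. Every other set $\Lambda'$ of size $k$ satisfies $F_{\Lambda'}(w)\leq F_\Lambda(w)-\eta$. By (\ref{sup}), for large $n$,
\[
F_{\Lambda'}(w+\tau y_n)\leq F_\Lambda(w+\tau y_n)-\eta/2\quad\mbox{for all such }\Lambda'\mbox{ and all }\tau\in[\tau_0,\tau_1].
\]
Choose $l$ so that $\|w+\tau y_n\|/l<\eta/2$ for all $n$ and $\tau$. For large $n$, the suprema defining $D_k$ and $G_{k,l}$ at $w+\tau y_n$ are then both attained at $\Lambda$. Thus
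\[
E_\Lambda(w+\tau y_n)=l\big(G_{k,l}(w+\tau y_n)-D_k(w+\tau y_n)\big),
\]
and this has a limit independent of $\tau$. Since $|E_\Lambda(w+\tau y_n)-\tau E_\Lambda(y_n)|<\ve$, it follows that
\[
\limsup_nE_\Lambda(y_n)\leq\frac{2\ve}{\tau_1-\tau_0}.
\]
As $\ve$ is arbitrary and $E_\Lambda$ is the distance to a finite dimensional subspace, the bounded sequence $(y_n)$ is relatively compact. By (\ref{sup}), all coordinates of each cluster point vanish. Hence $y_n\to0$. $\h$

\begin{Theorem}\label{iso} A Banach space with a strong Markushevich basis has an equivalent UREP norm if and only if it has an equivalent URED norm.
\end{Theorem}
\pf Every UREP norm is URED. For the converse, we may assume that $X$ is infinite dimensional, and we build $q$ from a URED norm $\|\cdot\|$. Suppose $(x_n)$ is flat for $q$ in a direction $v$. Its slope is zero by Proposition \ref{zero}. By Lemma \ref{prop}, a subsequence of $(x_n/\|v\|)$ is then flat for $\|\cdot\|$ in the direction $v/\|v\|$ with slope zero. This contradicts Proposition \ref{basic}(ii). $\h$

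\medskip
Combining Theorems \ref{main} and \ref{iso} gives the isomorphic answer to our question.

\begin{Corollary} For a Banach space $X$, the following are equivalent:\\[1ex]
{\rm (i)} Under some equivalent norm, problem {\rm(\ref{ft})} has at most one solution whenever {\rm(\ref{L})} holds.\\
{\rm (ii)} $X$ is reflexive and has an equivalent URED norm.
\end{Corollary}

The second condition in (ii) cannot be omitted, since Kutzarova and Troyanski \cite{kt} constructed a reflexive space with no equivalent URED norm.

\section{Concluding Remarks}

For arbitrary bounded sets, uniqueness in the Sylvester problem requires the absence of the slope zero. Uniqueness in the Fermat-Torricelli problem under (\ref{L}) requires the absence of all slopes. By Theorem \ref{iso}, this difference disappears after renorming in every reflexive space. It does not disappear in general: $\ell_\infty$ has an equivalent URED norm \cite{ziz}, but it has no equivalent LUR norm \cite[Chapter II]{dgz} and hence no equivalent UREP norm. We do not know whether every Banach space that admits both an LUR norm and a URED norm admits a UREP norm. We have also not treated the nonsymmetric gauges allowed in \cite{nh}, for which the reflection used in Theorem \ref{far} is unavailable.

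\begin{thebibliography}{99}
\small

\bibitem{djs} M. M. Day, R. C. James, S. Swaminathan, Normed linear spaces that are uniformly convex in every direction, Canad. J. Math. 23 (1971), 1051--1059.

\bibitem{dgz} R. Deville, G. Godefroy, V. Zizler, \emph{Smoothness and Renormings in Banach Spaces}, Longman, Harlow, 1993.

\bibitem{gar} A. L. Garkavi, The best possible net and the best possible cross-section of a set in a normed space, Izv. Akad. Nauk SSSR Ser. Mat. 26 (1962), 87--106.

\bibitem{hq} P. H\'ajek, A. Quilis, Counterexamples in rotundity of norms in Banach spaces, arXiv:2302.11041.

\bibitem{il} D. A. Ilyukhin, The Fermat-Torricelli problem in normed spaces, arXiv:2304.00550.

\bibitem{jkmr} T. Jahn, Y. S. Kupitz, H. Martini, C. Richter, Minsum location extended to gauges and to convex sets, arXiv:1410.3690.

\bibitem{jam} R. C. James, Characterizations of reflexivity, Studia Math. 23 (1964), 205--216.

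\bibitem{kal} O. F. K. Kalenda, Projectional skeletons and Markushevich bases, arXiv:1805.11901.

\bibitem{kt} D. N. Kutzarova, S. L. Troyanski, Reflexive Banach spaces without equivalent norms which are uniformly convex or uniformly differentiable in every direction, Studia Math. 72 (1982), 91--95.

\bibitem{lt} J. Lindenstrauss, L. Tzafriri, \emph{Classical Banach Spaces I}, Springer, Berlin, 1977.

\bibitem{msw} H. Martini, K. J. Swanepoel, G. Weiss, The Fermat-Torricelli problem in normed planes and spaces, J. Optim. Theory Appl. 115 (2002), 283--314.

\bibitem{nh} N. M. Nam, N. Hoang, A generalized Sylvester problem and a generalized Fermat-Torricelli problem, arXiv:1203.3200.

\bibitem{tal} J. Talponen, Uniform-to-proper duality of geometric properties of Banach spaces and their ultrapowers, Math. Scand. 121 (2017), 111--120.

\bibitem{tro} S. L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, Studia Math. 37 (1971), 173--180.

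\bibitem{ziz} V. Zizler, On some rotundity and smoothness properties of Banach spaces, Dissertationes Math. 87 (1971).

\end{thebibliography}
\end{document}
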